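\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myassum}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{myex}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CE}{\mathcal{C}_\theta}
\newcommand{\be}{\mathbf{e}}

\title{\bf A Singular Control Representation for Risk-Seeking Control of Controllable Fully Coupled FBSDEs with Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study risk-seeking control (risk-sensitive index $\theta<0$) of fully coupled forward-backward stochastic differential equations, with nonnegative costs of at most quadratic growth. The system is Lipschitz and well posed, its diffusion is asymptotically linear in $Z$, and the control can steer the backward state $Y$ to any value. We prove that the optimal value equals that of a singular control problem for a forward equation, in which $Y$ can be displaced at the unit price $\sqrt{R/|\theta|}$. Here $R$ is the quadratic weight of $Z$ in the cost, and the price is sharp. Consequently, the adjoint process of an optimal control obeys a pointwise bound that the maximum principle does not detect. For the scalar linear-exponential-quadratic problem with positive weights on $Y$ and the control, we find the exact value when $Z$ enters neither the cost nor the forward equation. When $Z$ also has a positive definite weight, we find the leading term of the value for large initial states, through a Riccati equation with a switching term. Under nondegeneracy conditions at the terminal time, we show that there is at most one $\theta<0$ for which an optimal control exists.

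\vspace{2mm}
\noindent{\bf Keywords:}\quad forward-backward stochastic differential equation, risk-seeking control, singular control, exact penalty, linear-exponential-quadratic control.

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20,\quad 60H10,\quad 49N10

\section{Introduction}

In risk-sensitive control, a random cost $L$ is evaluated by its certainty equivalent
\begin{equation}\label{CE}
\CE[L]:=\frac1\theta\ln\E\big[e^{\theta L}\big],\qquad \mathcal C_0[L]:=\E[L].
\end{equation}
The controller is risk-averse if $\theta>0$ and risk-seeking if $\theta<0$. For a forward linear system with additive noise and a standard quadratic cost, the risk-seeking case is the easier one. Its Riccati equation is solvable on every time interval and a linear feedback is optimal (Jacobson \cite{Jac}, Whittle \cite{Whi}, Duncan \cite{Dun}). Maximum principles for nonlinear forward systems are due to Lim and Zhou \cite{LZ05} and Djehiche et al.\ \cite{DTT}.

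When expectations of the future act on the present, the state equation is a fully coupled forward-backward stochastic differential equation (FBSDE, for short):
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(t)&=b(t,X(t),Y(t),Z(t),u(t))\,dt+\sigma(t,X(t),Y(t),Z(t),u(t))\,dW(t),\\
-dY(t)&=g(t,X(t),Y(t),Z(t),u(t))\,dt-Z(t)\,dW(t),\\
X(0)&=x_0,\qquad Y(T)=\phi(X(T)),
\end{aligned}\right.
\end{equation}
and the random cost is
\begin{equation}\label{cost}
L(u):=\int_0^Tl(t,X(t),Y(t),Z(t),u(t))\,dt+f(X(T),Y(0)).
\end{equation}
Risk-sensitive maximum principles for such systems were given by Khallout and Chala \cite{KC} and Moon \cite{Moon}. Building on Hu et al.\ \cite{HJX18}, Lin and Shi \cite{LS} gave a global maximum principle for (\ref{state})--(\ref{cost}). They also introduced a scalar linear-exponential-quadratic (LEQ, for short) problem with all cross terms, which they discussed for $\theta>0$. Their model is the starting point of this paper. For recent work on related systems with quadratic generators, see Hu et al.\ \cite{HLW} and Dong and Shi \cite{DS}.

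A maximum principle describes an optimal control that is assumed to exist. Finding the optimal value and deciding existence are different questions, and they are complicated by time inconsistency (Wang et al.\ \cite{WYZ}, Karnam et al.\ \cite{KMZ}). One may regard $Y(0)$ and $Z$ as controls, but $Y(T)=\phi(X(T))$ then becomes an almost sure constraint. It has been treated by penalties tending to infinity (Lim and Zhou \cite{LZ01}), by Ekeland's principle (Yong \cite{Yong}), and by set-valued equations (\.I\c{s}eri and Zhang \cite{IZ}). For the risk-neutral linear-quadratic problem, see Hu et al.\ \cite{HJX19}.

We address both questions for $\theta<0$, where the answers differ from those for forward systems. The reason is that $Y(t)$ is a conditional expectation. The controller can shift it by committing to a very large action on a rare event. Since $0\le e^{\theta L}\le1$, the loss on that event is at most its probability. What remains to be paid is the cost of the martingale part of $Y$ while the event is being decided. In the limit this cost is a multiple of a Brownian passage time, and the exponential criterion converts it into a price proportional to the shift.

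Our results require nonnegative costs, a well-posed Lipschitz system whose diffusion is asymptotically linear in $z$, and controllability of $Y$. The last condition forces the control domain to be unbounded. Under these hypotheses, the contributions are as follows.
\begin{itemize}
\item In any dimension and without convexity, the optimal value equals that of a singular control problem with an explicit and sharp price (Theorem \ref{main}).
\item If $\sigma$ is sublinear in $z$, the terminal constraint can be replaced by an explicit finite penalty. If in addition $l$ is subquadratic in $z$, the value does not depend on the backward equation (Corollaries \ref{penalty} and \ref{free}).
\item For continuously differentiable coefficients, an optimal control satisfies a pointwise bound on its adjoint process, which does not follow from the maximum condition (Theorem \ref{bound}).
\item For the scalar LEQ problem with positive definite weight on $(Y,u)$, we compute the value when $Z$ enters neither the cost nor the forward equation. With positive definite weight on $(Y,Z,u)$, we compute its leading term as $|x_0|\to\infty$ (Theorems \ref{exact} and \ref{switch}).
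\item If the terminal weight, the terminal coupling, the noise and the effective weight of $Z$ are nonzero at time $T$, the scalar LEQ problem has an optimal control for at most one $\theta<0$. This exceptional value can occur (Theorem \ref{nonexist} and Example \ref{exceptional}).
\end{itemize}

The use of rare events has a long history. It underlies doubling and suicide strategies (Harrison and Pliska \cite{HP}), Dudley's representation theorem \cite{Dud}, and Mirrlees' nonexistence example in contract theory \cite{Mir}. Gambling is also familiar in nonconcave portfolio selection (Jin and Zhou \cite{JZ}), and Corollary \ref{penalty} is a face-lifting of terminal data in the spirit of Broadie et al.\ \cite{BCS}. To our knowledge, the exact price and its consequences for controlled FBSDEs are new.

Section 2 contains the hypotheses. The general results are stated in Section 3 and proved in Section 4. Section 5 treats the LEQ problem, and Section 6 lists what remains open.

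{\bf Notations.} For matrices, $\langle A,B\rangle=\mathrm{tr}(A^\top B)$ and $|A|^2=\langle A,A\rangle$. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$ and $\Theta=(X,Y,Z)$, and $D\psi$ is the derivative of $\psi$ in $(x,y,z)$. The constant $C$ may change from line to line.

\section{Problem formulation}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $\{\mathcal F_t\}$. The processes $X,Y,Z$ take values in $\R^n$, $\R^{n'}$, $\R^{n'\times d}$. We use the following spaces.

$L^2_{\mathcal F}$: the progressively measurable processes $\psi$ with $\E\int_0^T|\psi|^2dt<\infty$.

$\mathbb S$: the adapted triples $\Theta$ with $X,Y$ continuous and
$$\|\Theta\|^2:=\E\Big[\sup_t\big(|X(t)|^2+|Y(t)|^2\big)+\int_0^T|Z|^2dt\Big]<\infty.$$

The control domain $U$ is a nonempty Borel subset of a Euclidean space, and $\mathcal U$ is the set of $U$-valued processes in $L^2_{\mathcal F}$. The problem is to find
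\begin{equation}\label{value}
V_\theta:=\inf_{u\in\mathcal U}\CE[L(u)].
\end{equation}
Unless stated otherwise $\theta<0$, so that (\ref{value}) amounts to \emph{maximizing} $\E[e^{\theta L(u)}]$.

\begin{myassum}\label{A1}
The coefficients are Borel and $l,f\ge0$. The functions $b,\sigma,g,\phi$, $\sqrt{1+l}$ and $\sqrt{1+f}$ are Lipschitz in $(x,y,z)$, uniformly in $(t,u)$, and
$$\big(|b|+|\sigma|+|g|+\sqrt l\,\big)(t,0,0,0,u)\le C(1+|u|).$$
\end{myassum}

A \emph{perturbation} is a quadruple $\be=(e_b,e_\sigma,e_g,e_\phi)$ of three progressively measurable processes and an $\mathcal F_T$-measurable vector such that
$$\|\be\|^2:=\E\Big[\Big(\int_0^T(|e_b|+|e_g|)\,dt\Big)^2+\int_0^T|e_\sigma|^2dt+|e_\phi|^2\Big]<\infty.$$

\begin{myassum}[Well-posedness]\label{A2}
For every $u\in\mathcal U$ and every perturbation $\be$, equation (\ref{state}) with coefficients $b+e_b$, $\sigma+e_\sigma$, $g+e_g$, $\phi+e_\phi$ has a unique solution $\Theta^{u,\be}\in\mathbb S$. Moreover, $\|\Theta^{u,\be}-\Theta^{u,\be'}\|\le C\|\be-\be'\|$ with $C$ independent of $u$.
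\end{myassum}

\begin{myassum}[Controllability]\label{A3}
For every $t<T$ and every square integrable $\mathcal F_t$-measurable pair $(\xi,\eta)$, there are $u\in\mathcal U$ and a solution of the two differential equations in (\ref{state}) on $[t,T]$, of class $\mathbb S$ on that interval, with $X(t)=\xi$, $Y(t)=\eta$ and $Y(T)=\phi(X(T))$.
\end{myassum}

\begin{myassum}[Behavior for large $z$]\label{A4}
There are a matrix $\Sigma\in\R^{n\times n'}$, a continuous function $R$ on $[0,T]$ with symmetric positive semidefinite values, and a Borel $U$-valued function $\hat u$ with $|\hat u(t,z)|\le C(1+|z|)$, such that, as $|z|\to\infty$ and uniformly in $t$,
$$\sigma(t,0,0,z,\hat u(t,z))=\Sigma z+o(|z|),\qquad l(t,0,0,z,\hat u(t,z))\le\tfrac12\langle R(t)z,z\rangle+o(|z|^2).$$
\end{myassum}

\begin{Remark}
Assumption \ref{A1} allows every positive semidefinite quadratic cost with bounded coefficients. Assumption \ref{A2} holds when the Lipschitz constants of $b,\sigma$ in $(y,z)$ are small enough \cite[Theorem 2.2]{HJX18}, which is the setting of \cite{LS}. If $\sigma=\Sigma z+\sigma_0(t,x,y,u)$, Assumption \ref{A4} holds with a constant $\hat u$ and some $R$.

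A nonlinear class satisfying Assumption \ref{A3} is the following. Let $U=U_1\times\R^{n'}$, let the second component $u_2$ enter (\ref{state}) only as an additive term in $g$, and let the coupling be weak as above. Freeze $u_1$ and put $\chi(s)=(s-t)/(T-t)$. By a contraction argument, the forward equation started from $\xi$ can be solved together with
$$Y(s)=(1-\chi(s))\eta+\chi(s)\E_s[\phi(X(T))],$$
where $Z$ is the martingale integrand of $Y$. The drift of $Y$ then determines $u_2$. Linear systems need no smallness condition; see Lemma \ref{LEQok}.
\end{Remark}

\section{Main result}

\subsection{A singular control representation}

A \emph{plan} is a quadruple $\pi=(y,Z,u,K)$. Here $y\in\R^{n'}$, $Z\in L^2_{\mathcal F}$, $u\in\mathcal U$, and $K$ is an adapted c\`adl\`ag process with $K(0-)=0$ whose total variation is square integrable. We require that the solution of the forward equation
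\begin{equation}\label{plan}
\left\{\begin{aligned}
X(t)&=x_0+\int_0^tb(s,\Theta,u)\,ds+\int_0^t\sigma(s,\Theta,u)\,dW+\Sigma K(t),\\
Y(t)&=y-\int_0^tg(s,\Theta,u)\,ds+\int_0^tZ\,dW+K(t)
\end{aligned}\right.
\end{equation}
satisfies $Y(T)=\phi(X(T))$. Jumps of $K$ at $0$ and at $T$ are allowed. Set
$$L(\pi):=\int_0^Tl(t,\Theta,u)\,dt+f(X(T),y),\qquad \Lambda(\pi):=\int_{[0,T]}\big|R(t)^{1/2}dK(t)\big|.$$
The solutions of (\ref{state}) are exactly the plans with $K=0$.

\begin{mythm}\label{main}
Suppose Assumptions \ref{A1}--\ref{A4} hold. Then, for every $\theta<0$,
\begin{equation}\label{mainformula}
V_\theta=\inf_\pi\CE\Big[L(\pi)+\frac{\Lambda(\pi)}{\sqrt{|\theta|}}\Big].
\end{equation}
More generally, let $\Psi:[0,\infty)\to\R$ be bounded, continuous and nondecreasing. Let $\mathcal T$ be the first passage time to level $1$ of a Brownian motion independent of $W$. Then
\begin{equation}\label{general}
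\inf_{u\in\mathcal U}\E\,\Psi(L(u))=\inf_\pi\E\,\Psi\big(L(\pi)+\tfrac12\Lambda(\pi)^2\mathcal T\big).
\end{equation}
\end{mythm}

Example \ref{huber} shows that the factor $|\theta|^{-1/2}$ cannot be reduced. The first corollary gives an ordinary Markovian control problem without state constraints.

\begin{mycor}\label{penalty}
Suppose Assumptions \ref{A1}--\ref{A4} hold with $\Sigma=0$, and let $\theta<0$. For $(y,Z,u)\in\R^{n'}\times L^2_{\mathcal F}\times\mathcal U$, let $(X,Y)$ solve (\ref{plan}) with $K=0$ and no terminal condition. Then
$$V_\theta=\inf_{y,Z,u}\CE\Big[\int_0^Tl(t,\Theta,u)\,dt+f(X(T),y)+\frac{\big|R(T)^{1/2}\big(Y(T)-\phi(X(T))\big)\big|}{\sqrt{|\theta|}}\Big].$$
\end{mycor}

\begin{mycor}\label{free}
Suppose Assumptions \ref{A1}--\ref{A4} hold with $\Sigma=0$ and $R=0$, and let $\theta<0$. Then
$$V_\theta=\inf\CE\Big[\int_0^Tl(t,\Theta,u)\,dt+f(X(T),y)\Big],$$
where $y\in\R^{n'}$, $Y,Z\in L^2_{\mathcal F}$ and $u\in\mathcal U$ are all free controls, and $X$ solves the forward equation of (\ref{state}). In particular, $V_\theta$ does not depend on $g$ and $\phi$. If $l$ and $f$ are bounded, the same holds for $\theta\ge0$.
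\end{mycor}

\subsection{A constraint on the adjoint process}

Let the coefficients be continuously differentiable in $(x,y,z)$. For $\bar u\in\mathcal U$, put $\zeta(t):=\E_t[e^{\theta L(\bar u)}]\in(0,1]$ and
$$H:=\langle\mu,b\rangle+\langle\nu,\sigma\rangle+\langle\lambda,g\rangle+\zeta l.$$
With all derivatives evaluated along $\bar u$ and its state $\bar\Theta$, the first-order adjoint equation is
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
d\lambda&=H_y\,dt+H_z\,dW,&\lambda(0)&=\E[\zeta(T)f_y],\\
-d\mu&=H_x\,dt-\nu\,dW,&\mu(T)&=\zeta(T)f_x+\phi_x^\top\lambda(T).
\end{aligned}\right.
\end{equation}
This is the classical adjoint system (see Wu \cite{Wu}) with the weight $\zeta$. Following \cite{DTT,LS}, we normalize it by setting $k:=\lambda/\zeta$ and $m:=\mu/\zeta$.

\begin{mythm}\label{bound}
Suppose Assumptions \ref{A1}--\ref{A4} hold, $\theta<0$, and $b,\sigma,g,\phi,l,f$ are continuously differentiable in $(x,y,z)$. Then (\ref{adjoint}) has a unique square integrable solution. If $\bar u$ is optimal, then almost surely
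\begin{equation}\label{kbound}
\big|\langle k(t)-\Sigma^\top m(t),\eta\rangle\big|\le\frac{|R(t)^{1/2}\eta|}{\sqrt{|\theta|}}\qquad\text{for all }t\in[0,T],\ \eta\in\R^{n'}.
\end{equation}
\end{mythm}

For scalar $Y$ and $\Sigma=0$, this reads $|k(t)|\le\sqrt{R(t)/|\theta|}$.

\section{Proof of the main result}

\subsection{Replacing displacements by rare events}

\begin{proof}[Proof of Theorem \ref{main}]
We have $\E[e^{-a\mathcal T}]=e^{-\sqrt{2a}}$ for $a\ge0$ \cite[Section 2.8]{KS}. Hence (\ref{general}) with $\Psi(s)=e^{\theta s}/\theta$ gives (\ref{mainformula}). In (\ref{general}), the inequality $\ge$ follows by taking $K=0$. To prove $\le$, we fix a plan $\pi$ with state $\Theta$ and construct controls that imitate it.

We use the following continuity property. Let $L_1,L_2$ be the costs of two trajectories with the same control. Minkowski's inequality and Assumption \ref{A1} give
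\begin{equation}\label{mink}
\begin{aligned}
&\big|\sqrt{1+T+L_1}-\sqrt{1+T+L_2}\big|\\
&\qquad\le C\big(\|\Theta_1-\Theta_2\|_{L^2(0,T)}+|X_1(T)-X_2(T)|+|y_1-y_2|\big).
\end{aligned}
\end{equation}
The function $s\mapsto\Psi(s^2-1-T)$ is uniformly continuous. Thus $\E|\Psi(L_1)-\Psi(L_2)|\to0$ whenever the right-hand side of (\ref{mink}) tends to zero in probability, even if the common control varies.

\emph{Step 1. Discretization.} Let $J\ge1$, $h=T/(J+1)<1$ and $t_i=ih$ for $0\le i\le J$. Put $\eta_0=K(0)$, $\eta_i=K(t_i)-K(t_{i-1})$ for $0<i<J$, and
$$\eta_J=K(t_J)-K(t_{J-1})+\E_{t_J}[K(T)-K(T-)].$$
Define
$$K^h(t)=\sum_{t_i\le t}\eta_i,\qquad a_i=|R(t_i)^{1/2}\eta_i|,\qquad \Lambda^h=\sum_ia_i.$$
Since $\mathcal F_{T-}=\mathcal F_T$, martingale convergence and dominated convergence give
$$\varepsilon_h^2:=\E\Big[\int_0^T|K^h-K|^2dt+|K^h(T)-K(T)|^2\Big]\to0\qquad(h\to0).$$
The triangle inequality and the uniform continuity of $R^{1/2}$ give $(\Lambda^h-\Lambda(\pi))^+\to0$ in probability. Let $L^h$ be the cost of the trajectory $(X+\Sigma(K^h-K),\,Y+K^h-K,\,Z)$ with the same $u$ and $y$. By (\ref{mink}), $L^h\to L(\pi)$ in probability.

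\emph{Step 2. Construction of the control.} Let $p=h^2$, $0<\delta<h$ and $I=\bigcup_i[t_i,t_i+\delta)$. Let $A_i$ be the event that $W^1(t_i+\delta)-W^1(t_i)$ does not exceed its $(1-p)$-quantile. Set
$$M_i(t)=\frac{\PP(A_i|\mathcal F_t)-(1-p)}p=\int_0^t\varsigma_i^\top dW,\qquad \tau_i=\int_0^T|\varsigma_i|^2dt.$$
The martingale $M_i$ vanishes up to time $t_i$ and stays in $(1-1/p,1)$ before time $t_i+\delta$. From then on it equals $1$ on $A_i$ and $1-1/p$ on $A_i^c$. By the Dambis--Dubins--Schwarz theorem, $\tau_i$ has the law of the exit time of Brownian motion from $(1-1/p,1)$. This law does not depend on $\delta$. Moreover, $\tau_i$ is a function of the increments of $W$ on $[t_i,t_i+\delta]$.

Put $\tilde K=\sum_i\eta_iM_i$ and $w=\sum_i\eta_i\varsigma_i^\top$, so that $d\tilde K=w\,dW$. The quantity
\begin{equation}\label{wnorm}
\E\int_0^T|w|^2dt=\sum_i\E|\eta_i|^2\,\E\tau_i
\end{equation}
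is finite and independent of $\delta$. Let $A=\bigcap_iA_i$, so that $\PP(A^c)\le Th$. Define the stopping time $\varrho$ as $T$ on $A$, and otherwise as the first $t_i+\delta$ for which $A_i$ fails. On $[0,\varrho]$ set
$$\tilde X=X+\Sigma(\tilde K-K),\qquad\tilde Y=Y+\tilde K-K,\qquad\tilde Z=Z+w,$$
and let $\tilde u=u$ outside $I$ and $\tilde u=\hat u(t,w)$ on $I$. The processes $\tilde X,\tilde Y$ are continuous and start from $(x_0,y)$. On each event $\{\varrho=t_i+\delta\}$, continue them after $\varrho$ by a control and a solution from Assumption \ref{A3}. This is possible because $t_i+\delta<T$. We obtain $\tilde u\in\mathcal U$ and $\tilde\Theta\in\mathbb S$.

\emph{Step 3. The triple $\tilde\Theta$ almost solves (\ref{state}).} By construction $\tilde\Theta=\Theta^{\tilde u,\be}$, where
\begin{align*}
e_b&=1_{[0,\varrho)}\big(b(t,\Theta,u)-b(t,\tilde\Theta,\tilde u)\big),\\
e_g&=1_{[0,\varrho)}\big(g(t,\Theta,u)-g(t,\tilde\Theta,\tilde u)\big),\\
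e_\sigma&=1_{[0,\varrho)}\big(\sigma(t,\Theta,u)+\Sigma w-\sigma(t,\tilde\Theta,\tilde u)\big),\\
e_\phi&=1_A\big(\tilde Y(T)-\phi(\tilde X(T))\big).
\end{align*}
On $[0,\varrho)\setminus I$ we have $\tilde K=K^h$ and $w=0$. There the first three terms are bounded by $C|K^h-K|$. Likewise $|e_\phi|\le C|K^h(T)-K(T)|$.

To estimate the terms on $I$, put
$$\Xi=1+|\Theta|+|u|+|K|+p^{-1}\sum_i|\eta_i|.$$
This function is square integrable on $[0,T]\times\Omega$ and does not depend on $\delta$. Assumptions \ref{A1} and \ref{A4} give, on $I\cap[0,\varrho)$ and for every $\kappa>0$,
\begin{equation}\label{window}
\begin{gathered}
|e_b|+|e_g|\le C(\Xi+|w|),\qquad |e_\sigma|\le\kappa|w|+C_\kappa\Xi,\\
l(t,\tilde\Theta,\tilde u)\le\tfrac12\langle R(t)w,w\rangle+\kappa|w|^2+C_\kappa\Xi^2 .
\end{gathered}
\end{equation}
As $\delta\to0$, we have $\E\int_I\Xi^2dt\to0$. By (\ref{wnorm}) and the Cauchy--Schwarz inequality, we also have $\E(\int_I|w|\,dt)^2\to0$. Since $\kappa$ is arbitrary,
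\begin{equation}\label{resid}
\limsup_{\delta\to0}\|\be\|\le C\varepsilon_h,
\end{equation}
with $C$ independent of $h$.

\emph{Step 4. The cost.} Let $\tilde L$ be the cost of $(\tilde\Theta,\tilde u)$. By (\ref{wnorm}), (\ref{window}) and the continuity of $R$,
$$\tilde L\le L^h+\frac12\sum_ia_i^2\tau_i+r_\delta\quad\text{on }A,\qquad\text{where }\E|r_\delta|\to0\text{ as }\delta\to0.$$
Let $\mathcal G_\delta$ be the $\sigma$-field generated by the process $\int_0^\cdot1_{I^c}\,dW$. The $\tau_i$ are independent of each other and jointly independent of $\mathcal G_\delta$. As $\delta\downarrow0$, $\mathcal G_\delta$ increases to $\mathcal F_T$, so the fixed vector $(L^h,a_0,\dots,a_J)$ is a limit in probability of $\mathcal G_\delta$-measurable vectors. Its joint law with $(\tau_i)$ therefore converges to the product of the two laws.

Each $\tau_i$ is stochastically smaller than $\mathcal T$. For independent copies $\mathcal T_i$ and constants $a_i\ge0$, the Laplace transform shows that $\sum a_i^2\mathcal T_i$ has the law of $(\sum a_i)^2\mathcal T$. Consequently,
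\begin{equation}\label{costlim}
\limsup_{\delta\to0}\E\,\Psi(\tilde L)\le\E\,\Psi\big(L^h+\tfrac12(\Lambda^h)^2\mathcal T\big)+2Th\sup|\Psi|.
\end{equation}
Choose $\delta=\delta(h)$ so small that the bounds in (\ref{resid}) and (\ref{costlim}) hold up to an error $h$. Assumption \ref{A2} gives $\|\Theta^{\tilde u,0}-\tilde\Theta\|\to0$ as $h\to0$. By (\ref{mink}), $\E|\Psi(L(\tilde u))-\Psi(\tilde L)|\to0$. Together with Step 1, this yields
$$\limsup_{h\to0}\E\,\Psi(L(\tilde u))\le\E\,\Psi\big(L(\pi)+\tfrac12\Lambda(\pi)^2\mathcal T\big).\qedhere$$
\end{proof}

\begin{proof}[Proof of Corollary \ref{penalty}]
The infimum in the corollary is that of (\ref{mainformula}), restricted to the plans for which $K$ vanishes on $[0,T)$. This class contains the plans with $K=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{free}]
The inequality $\ge$ is clear. Conversely, take free controls $(y,Y,Z,u)$. Approximate $Y-\int_0^\cdot Z\,dW$ in $L^2_{\mathcal F}$ by bounded adapted right-continuous step processes $S_j$, and put $Y_j=S_j+\int_0^\cdot Z\,dW$ on $[0,T)$. Let $X_j$ solve the forward equation with controls $(Y_j,Z,u)$, and set $Y_j(T)=\phi(X_j(T))$.

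The second line of (\ref{plan}) now defines a process $K_j$ of square integrable variation, hence a plan with $\Lambda=0$. By the stability of forward equations and (\ref{mink}), the costs of these plans converge in probability to the cost of $(y,Y,Z,u)$. Apply (\ref{mainformula}). For bounded costs and $\theta\ge0$, apply (\ref{general}) with $\Psi(s)=e^{\theta s}$ or $\Psi(s)=s$, truncated above the largest possible cost.
\end{proof}

\subsection{The adjoint equation and its constraint}

Let $\mathbb H$ be the Hilbert space of quadruples whose first three components lie in $L^2_{\mathcal F}$ and whose last component is square integrable and $\mathcal F_T$-measurable.

\begin{mylem}\label{dual}
Under the hypotheses of Theorem \ref{bound}, equation (\ref{adjoint}) has a unique square integrable solution. For $\be\in\mathbb H$, the cost of $(\Theta^{\bar u,\epsilon\be},\bar u)$ has a derivative $L'$ in $L^1$ at $\epsilon=0$, and
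\begin{equation}\label{duality}
\E[\zeta(T)L']=\E\Big[\int_0^T\big(\langle\mu,e_b\rangle+\langle\nu,e_\sigma\rangle+\langle\lambda,e_g\rangle\big)dt+\langle\lambda(T),e_\phi\rangle\Big].
\end{equation}
\end{mylem}

\begin{proof}
For $\mathbf a=(a_b,a_\sigma,a_g,a_\phi)\in\mathbb H$, let $\mathcal I\mathbf a\in\mathbb S$ solve
$$dX=a_b\,dt+a_\sigma\,dW,\quad X(0)=0,\qquad -dY=a_g\,dt-Z\,dW,\quad Y(T)=a_\phi.$$
Put $\mathcal D\Theta=(Db\,\Theta,D\sigma\,\Theta,Dg\,\Theta,\phi_xX(T))$. The linearized state equation is $\mathcal A\mathbf a=\be$, where $\mathcal A=\mathrm{Id}-\mathcal D\mathcal I$.

The quotient $(\Theta^{\bar u,\epsilon\be}-\bar\Theta)/\epsilon$ equals $\mathcal I\mathbf a_\epsilon$, where $\mathbf a_\epsilon-\mathcal D_\epsilon\mathcal I\mathbf a_\epsilon=\be$ and $\mathcal D_\epsilon$ is formed with the derivatives averaged along the segment between the two states. By Assumption \ref{A2}, $\mathbf a_\epsilon$ is bounded in $\mathbb H$. The averaged derivatives are bounded and converge in measure, so every weak limit point $\mathbf a$ satisfies $\mathcal A\mathbf a=\be$. Thus $\mathcal A$ is onto.

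Conversely, let $\mathcal A\mathbf a=\be$. By dominated convergence, $\bar\Theta+\epsilon\mathcal I\mathbf a$ solves the state equation with a perturbation $\epsilon\be+o(\epsilon)$. Assumption \ref{A2} then shows that the quotients converge to $\mathcal I\mathbf a$ in $\mathbb S$. In particular $\mathcal A$ is injective, hence invertible. Since $Dl$ and $Df$ are continuous with linear growth, the cost has the $L^1$ derivative $L'=\ell(\mathcal I\mathbf a)$, where
$$\ell(\Theta)=\int_0^TDl\,\Theta\,dt+\langle f_x,X(T)\rangle+\langle f_y,Y(0)\rangle.$$

Take $\mathbf p\in\mathbb H$ and insert it in place of $(\mu,\nu,\lambda,\lambda(T))$ in $H_x,H_y,H_z$ and in the terminal value in (\ref{adjoint}). Let $\tilde{\mathbf p}=(\mu,\nu,\lambda,\lambda(T))$ be the solution of the resulting explicit equations. It\^o's formula for $\langle\mu,X\rangle-\langle\lambda,Y\rangle$ gives
$$\langle\tilde{\mathbf p},\mathbf a\rangle_{\mathbb H}=\langle\mathbf p,\mathcal D\mathcal I\mathbf a\rangle_{\mathbb H}+\E[\zeta(T)\ell(\mathcal I\mathbf a)],\qquad\mathbf a\in\mathbb H.$$
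Equation (\ref{adjoint}) says that $\tilde{\mathbf p}=\mathbf p$. It is therefore equivalent to $\langle\mathbf p,\mathcal A\mathbf a\rangle_{\mathbb H}=\E[\zeta(T)\ell(\mathcal I\mathbf a)]$ for all $\mathbf a$. Since $\mathcal A$ is invertible, this has a unique solution, and the solution satisfies (\ref{duality}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{bound}]
Let $\psi$ be bounded and progressively measurable, and let $\be=(\Sigma\psi,0,-\psi,0)$. Then $\Theta^{\bar u,\epsilon\be}$ is the state of a plan with $K=\epsilon\int_0^\cdot\psi\,dt$. By Theorem \ref{main}, the criterion in (\ref{mainformula}) is smallest at $\epsilon=0$. Taking its right derivative and using (\ref{duality}), we get
$$\E\int_0^T\Big(\langle\Sigma^\top\mu-\lambda,\psi\rangle+\zeta\frac{|R^{1/2}\psi|}{\sqrt{|\theta|}}\Big)dt\ge0.$$
Take $\psi=\pm\eta1_B$ with $B$ progressively measurable. This gives (\ref{kbound}) almost everywhere for each $\eta$. Continuity in $(t,\eta)$ completes the proof.
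\end{proof}

\section{A linear-exponential-quadratic example}

We now take the scalar model of \cite[Section 5]{LS}, with $\theta<0$:
\begin{equation}\label{LEQ}
\left\{\begin{aligned}
dX&=[A_1X+B_1Y+C_1Z+D_1u+b]\,dt+\sigma\,dW,&X(0)&=x_0,\\
-dY&=[A_2X+B_2Y+C_2Z+D_2u+g]\,dt-Z\,dW,&Y(T)&=GX(T).
\end{aligned}\right.
\end{equation}
The costs are
$$l=\tfrac12(x,y,z,u)\,(R_{ij}(t))_{i,j=1}^4\,(x,y,z,u)^\top,\qquad f=\tfrac12S_1x^2+\tfrac12S_2y^2.$$

\begin{myassum}\label{A5}
(i) The coefficients are deterministic and continuously differentiable in $t$. The matrix $(R_{ij})$ is symmetric positive semidefinite, $R_{44}>0$, and $S_1,S_2\ge0$.

(ii) The equation $\dot\beta+(A_1+B_2)\beta+B_1\beta^2+A_2=0$, $\beta(T)=G$, has a solution on $[0,T]$.

(iii) $D_2(T)+GD_1(T)\neq0$.
\end{myassum}

For $i=1,2,3$ and $j=1,2$, put
$$\hat R_{i3}=R_{i3}-\frac{R_{34}R_{i4}}{R_{44}},\qquad\hat C_j=C_j-\frac{R_{34}D_j}{R_{44}}.$$

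\begin{mylem}\label{LEQok}
Assumption \ref{A5} implies Assumptions \ref{A1}--\ref{A4} with $\Sigma=0$ and $R=\hat R_{33}$.
\end{mylem}

\begin{proof}
Assumption \ref{A1} is clear, and Assumption \ref{A4} holds with $\hat u=-R_{34}z/R_{44}$. The process $\Upsilon=Y-\beta X$ satisfies $\Upsilon(T)=0$ and
$$-d\Upsilon=\big[(B_2+\beta B_1)\Upsilon+(C_2+\beta C_1)Z+(D_2+\beta D_1)u+g+\beta b\big]dt-(Z-\beta\sigma)\,dW.$$
This linear backward equation does not contain $X$, and perturbations enter it additively. Assumption \ref{A2} follows. For square integrable $\mathcal F_t$-measurable $\xi$, adding $\xi(D_2+\beta D_1)$ to the control on $[t,T]$ changes $\Upsilon(t)$ by
$$\xi\int_t^Te^{\int_t^s(B_2+\beta B_1)}(D_2+\beta D_1)^2ds.$$
The integral is positive by (iii), which gives Assumption \ref{A3}.
\end{proof}

Bounded controls are dense in $\mathcal U$, and here the criterion is continuous in $u$. Hence $V_\theta$ is unchanged if one uses the smaller class of controls of \cite{LS}.

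We use completion of squares in the following form.

\begin{mylem}\label{square}
Let $c_*$ be a constant, $\Gamma\ge0$ a random variable and $\kappa\in L^2_{\mathcal F}$. If
\begin{equation}\label{sq}
L\ge c_*+\Gamma+\int_0^T\kappa\,dW-\frac\theta2\int_0^T\kappa^2dt,
\end{equation}
then $\CE[L]\ge c_*$, and equality implies $\Gamma=0$. Conversely, $\CE[L]=c_*$ if (\ref{sq}) is an equality with $\Gamma=0$ and $|\kappa(t)|\le C(1+\sup_{s\le t}|W(s)|)$.
\end{mylem}

\begin{proof}
We have $e^{\theta L}\le e^{\theta c_*}e^{\theta\Gamma}\mathcal E$, where $\mathcal E>0$ is the stochastic exponential of $\int\theta\kappa\,dW$ at time $T$. Always $\E[\mathcal E]\le1$. Under the growth bound, $\E[\mathcal E]=1$ by Bene\v s' criterion \cite[Corollary 3.5.16]{KS}.
\end{proof}

\subsection{The optimal cost}

In this subsection the matrix $\mathbf N$ below is positive definite on $[0,T]$. Set
$$\mathbf N=\begin{pmatrix}R_{22}&R_{24}\\R_{24}&R_{44}\end{pmatrix},\quad\mathbf B=\begin{pmatrix}B_1\\D_1\end{pmatrix},\quad\mathbf s=\begin{pmatrix}R_{12}\\R_{14}\end{pmatrix},\quad\mathbf n=\begin{pmatrix}R_{23}\\R_{34}\end{pmatrix}.$$
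For $P\in\R$,
\begin{equation}\label{qcr}
\min_{y,u}\big\{2l(t,1,y,z,u)+2P(B_1y+C_1z+D_1u)\big\}=q(P)+2c(P)z+rz^2,
\end{equation}
where
\begin{gather*}
q(P)=R_{11}-(\mathbf s+P\mathbf B)^\top\mathbf N^{-1}(\mathbf s+P\mathbf B),\\
c(P)=R_{13}+C_1P-\mathbf n^\top\mathbf N^{-1}(\mathbf s+P\mathbf B),\qquad r=R_{33}-\mathbf n^\top\mathbf N^{-1}\mathbf n.
\end{gather*}

First let $R_{33}=C_1=0$, which forces $R_{13}=R_{23}=R_{34}=0$. Consider
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot P+2A_1P+q(P)+\theta\sigma^2P^2=0,&&P(T)=S_1,\\
&\dot P_1+\big[A_1+\theta\sigma^2P-(\mathbf s+P\mathbf B)^\top\mathbf N^{-1}\mathbf B\big]P_1+bP=0,&&P_1(T)=0,\\
&\dot P_0+\tfrac12\sigma^2P+bP_1+\tfrac12\big(\theta\sigma^2-\mathbf B^\top\mathbf N^{-1}\mathbf B\big)P_1^2=0,&&P_0(T)=0.
\end{aligned}\right.
\end{equation}
Since $q(0)\ge0$ and $q\le R_{11}$, comparison shows that $P$ is nonnegative and bounded. Hence (\ref{ric}) is solvable on $[0,T]$. Define
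$$v(t,x)=\tfrac12Px^2+P_1x+P_0,\qquad (y^\circ,u^\circ)^\top(t,x)=-\mathbf N^{-1}\big(\mathbf sx+\mathbf Bv_x(t,x)\big).$$

\begin{mythm}\label{exact}
Suppose Assumption \ref{A5} holds, $\theta<0$, $\mathbf N>0$ and $R_{33}=C_1=0$. Then $V_\theta=v(0,x_0)$. If $\sigma(0)\ne0$, an optimal control exists if and only if $S_2y^\circ(0,x_0)=0$, $y^\circ(T,x)\equiv Gx$, and
$$y^\circ_t+y^\circ_x(A_1x+B_1y^\circ+D_1u^\circ+b+C_2\sigma)+A_2x+B_2y^\circ+D_2u^\circ+g\equiv0.$$
In that case the optimal control is $u^\circ(t,X(t))$.
\end{mythm}

\begin{proof}
For free controls $(y,Y,u)$, It\^o's formula for $v(t,X)$ gives equality in (\ref{sq}), with $c_*=v(0,x_0)$, $\kappa=\sigma v_x(t,X)$ and
$$\Gamma=\frac12S_2y^2+\frac12\int_0^T\big|\mathbf N^{1/2}\big(Y-y^\circ(t,X),\,u-u^\circ(t,X)\big)^\top\big|^2dt.$$
By Lemma \ref{square}, the free problem has value $v(0,x_0)$, attained exactly when $\Gamma=0$. Corollary \ref{free} gives $V_\theta=v(0,x_0)$.

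A solution of (\ref{LEQ}) is thus optimal exactly when $S_2Y(0)=0$ and $(Y,u)=(y^\circ,u^\circ)(t,X)$. Under this feedback, $X(t)$ is a nondegenerate Gaussian variable for $t>0$. By It\^o's formula, $y^\circ(t,X)$ then solves the backward equation if and only if the two stated identities hold.
\end{proof}

Next let $r>0$, so that the weight on $(Y,Z,u)$ is positive definite. All coupling and cross terms are allowed. Consider
\begin{equation}\label{swric}
\begin{gathered}
\dot\Pi+F(t,\Pi)=0,\qquad\Pi(T)=S_1,\\
F(t,\Pi):=2A_1\Pi+q(\Pi)-\max\Big\{\frac{c(\Pi)^2}r,\ |\theta|\sigma^2\Pi^2\Big\}.
\end{gathered}
\end{equation}
By (\ref{qcr}),
\begin{equation}\label{Fmin}
F(t,\Pi)=2A_1\Pi+\min_{\substack{y,z,u,h\\ zh=0}}\Big\{2l(t,1,y,z,u)+\frac{h^2}{|\theta|}+2\Pi(B_1y+C_1z+D_1u+\sigma h)\Big\}.
\end{equation}
The function $F$ is locally Lipschitz in $\Pi$, with $F(t,0)\ge0$ and $F\le2A_1\Pi+R_{11}$. Hence (\ref{swric}) has a unique solution on $[0,T]$, and it is nonnegative.

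\begin{mythm}\label{switch}
Suppose Assumption \ref{A5} holds, $\theta<0$, and $\mathbf N>0$ and $r>0$ on $[0,T]$. Then
$$V_\theta=\tfrac12\Pi(0)x_0^2+o(x_0^2)\qquad\text{as }|x_0|\to\infty.$$
\end{mythm}

No coefficient of the backward equation appears in (\ref{swric}). The maximum means that, to leading order, the controller at each time either uses $Z$ as a control or counts on a favorable drift $h$ of the noise, but not both.

\begin{proof}
\emph{Upper bound.} Choose bounded measurable minimizers in (\ref{Fmin}) along $\Pi(t)$ and use them as linear feedback gains. This gives bounded deterministic functions $(\bar x,\bar y,\bar z,\bar u,\bar h)$ with $\bar z\bar h=0$, $\bar x(0)=1$ and
$$\dot{\bar x}=A_1\bar x+B_1\bar y+C_1\bar z+D_1\bar u+\sigma\bar h.$$
Differentiating $\Pi\bar x^2$, we find
$$\frac12S_1\bar x(T)^2+\int_0^T\Big(l(t,\bar x,\bar y,\bar z,\bar u)+\frac{\bar h^2}{2|\theta|}\Big)dt=\frac12\Pi(0).$$
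Take a uniform grid $(t_i)$ with $J$ intervals, and let $\bar y_i$ be the average of $\bar y$ on $[t_i,t_{i+1})$. Set $y=0$, $Z=x_0\bar z$, $u=x_0\bar u$ and
$$Y(t)=x_0\Big(\bar y_i+\int_{t_i}^t\bar z\,dW\Big),\qquad t\in[t_i,t_{i+1}).$$
Let $X$ solve the forward equation and put $Y(T)=GX(T)$. Since $Y-\int_0^\cdot Z\,dW$ is a step process, the second line of (\ref{plan}) defines $K$, and we obtain a plan $\pi$.

Let $\mathbb Q$ be the measure under which $W$ has drift $x_0\bar h$. Because $\bar z\bar h=0$, the process $\int\bar z\,dW$ has the same law under $\mathbb Q$ as under $\PP$. Linear estimates therefore give $\E^{\mathbb Q}\Lambda(\pi)\le C_J(1+|x_0|)$. They also show that $(X,Y,X(T))/x_0$ is within $\varepsilon_J+C/|x_0|$ of $(\bar x,\bar y,\bar x(T))$ in mean square under $\mathbb Q$, where $\varepsilon_J\to0$ as $J\to\infty$. By Theorem \ref{main} and Jensen's inequality under $\mathbb Q$,
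$$V_\theta\le\E^{\mathbb Q}\Big[L(\pi)+\frac{\Lambda(\pi)}{\sqrt{|\theta|}}\Big]+\frac{x_0^2}{2|\theta|}\int_0^T\bar h^2dt.$$
Divide by $x_0^2$, let $|x_0|\to\infty$, and then let $J\to\infty$. This gives $\limsup V_\theta/x_0^2\le\Pi(0)/2$.

\emph{Lower bound.} Let $\chi(t)=\min\{1,t/\epsilon\}$. For small $\epsilon>0$, the equation
$$\dot\Pi_\epsilon+F(t,\Pi_\epsilon)=2\epsilon+(1-\chi)|\theta|\sigma^2\Pi_\epsilon^2,\qquad\Pi_\epsilon(T)=S_1-\epsilon$$
is solvable on $[0,T]$, and $\Pi_\epsilon\to\Pi$ uniformly, by continuous dependence. Put $a_1=c(\Pi_\epsilon)/\sqrt r$ and $a_2=\sqrt{|\theta|}\,\sigma\Pi_\epsilon$. For $|\alpha|<1$, define
$$\mathcal G(\alpha):=\min_z\big\{rz^2+2c(\Pi_\epsilon)z-(a_2-\alpha\sqrt r\,z)^2\big\}=-a_2^2-\frac{(a_1+\alpha a_2)^2}{1-\alpha^2}.$$
This function is concave in $\alpha$ and symmetric in $(a_1,a_2)$. Take
$$\alpha=-\frac{a_1a_2}{\max\{a_1^2,a_2^2\}+\epsilon}.$$
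If $|a_1|\le|a_2|$, then $a_1+\alpha a_2=a_1\epsilon/(a_2^2+\epsilon)$ and $1-\alpha^2\ge\epsilon/(a_2^2+\epsilon)$. By symmetry, $\mathcal G(\alpha)\ge-\max\{a_1^2,a_2^2\}-\epsilon$ in all cases. Concavity and $\mathcal G(0)=-a_1^2-a_2^2$ then give
\begin{equation}\label{Gest}
\mathcal G(\chi\alpha)\ge-\max\{a_1^2,a_2^2\}-\epsilon-(1-\chi)a_2^2.
\end{equation}

The function $k_\epsilon=\chi\alpha\sqrt{r/|\theta|}$ is Lipschitz in $t$ and vanishes at $0$. For any solution of (\ref{LEQ}), write
$$d\big(\tfrac12\Pi_\epsilon X^2-k_\epsilon Y\big)=\omega\,dt+\kappa\,dW,\qquad\kappa=\sigma\Pi_\epsilon X-k_\epsilon Z.$$
Then $2l+2\omega+\theta\kappa^2$ is a polynomial of degree two in $(X,Y,Z,u)$ with bounded coefficients. Its quadratic part is
$$2l+\dot\Pi_\epsilon x^2+2\Pi_\epsilon x(A_1x+B_1y+C_1z+D_1u)-|\theta|(\sigma\Pi_\epsilon x-k_\epsilon z)^2.$$
This form is positive definite on $\{x=0\}$, because $|\theta|k_\epsilon^2<r$. Its minimum on $\{x=1\}$ is
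$$\dot\Pi_\epsilon+2A_1\Pi_\epsilon+q(\Pi_\epsilon)+\mathcal G(\chi\alpha),$$
which is at least $\epsilon$ by (\ref{Gest}). The form is therefore positive definite, uniformly in $t$ by continuity. It follows that $2l+2\omega+\theta\kappa^2\ge-C_\epsilon$. At the terminal time,
$$\tfrac12S_1X^2-\big(\tfrac12\Pi_\epsilon X^2-k_\epsilon Y\big)=\tfrac\epsilon2X^2+k_\epsilon GX\ge-C_\epsilon.$$
Thus (\ref{sq}) holds with $\Gamma=0$ and $c_*=\frac12\Pi_\epsilon(0)x_0^2-C_\epsilon$, where $C_\epsilon$ depends on neither $x_0$ nor the control. Apply Lemma \ref{square}, let $|x_0|\to\infty$, and then let $\epsilon\to0$.
\end{proof}

\subsection{Nonexistence of optimal controls}

The matrix $\mathbf N$ need not be definite here. With all coefficients evaluated at $T$, set
$$c_0=\hat R_{33}G\sigma,\qquad c_1=\hat R_{13}+\hat R_{23}G+\hat C_1S_1,\qquad c_2=\hat C_2+G\hat C_1.$$

\begin{mythm}\label{nonexist}
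Suppose Assumption \ref{A5} holds, $S_1>0$, $\sigma(T)\ne0$ and $\theta<0$. If an optimal control exists, then
\begin{equation}\label{resonance}
\theta S_1\sigma(T)c_0+c_1c_2=0.
\end{equation}
In particular, if also $G\hat R_{33}(T)\ne0$, there is at most one $\theta<0$ for which an optimal control exists, and there is none when $c_1c_2=0$.
\end{mythm}

The idea is to follow the adjoint process along fast excursions of $W$ just before $T$. By Theorem \ref{bound}, $k$ must stay bounded along excursions in both directions, and this forces (\ref{resonance}).

\begin{proof}
Let $u$ be optimal, with state $(X,Y,Z)$. Put $\varphi(x)=e^{\theta S_1x^2/2}$ and
\begin{gather*}
\rho(t)=\exp\Big\{\theta\Big(\tfrac12S_2Y(0)^2+\int_0^tl\,ds\Big)\Big\},\\
L_t=\int_t^Tl\,ds+\tfrac12S_1X(T)^2,\qquad\gamma(t)=\tfrac1\theta\ln\E_t[e^{\theta L_t}].
\end{gather*}
Then $\zeta=\rho e^{\theta\gamma}$ and $\zeta(T)=\rho(T)\varphi(X(T))$.

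\emph{Step 1. Linear growth of the control.} By Theorem \ref{bound}, $|\lambda|\le C_0\zeta$ for a constant $C_0$. Replacing $u$ by $u+\epsilon\psi$ amounts to the perturbation $\epsilon(D_1\psi,0,D_2\psi,0)$, and adds $\int l_u\psi\,dt$ to the derivative of the cost. So Lemma \ref{dual} gives
\begin{equation}\label{stat}
D_1m+D_2k+R_{14}X+R_{24}Y+R_{34}Z+R_{44}u=0.
\end{equation}

Fix $t<T$. Let $(X^0,Y^0,Z^0)$ solve (\ref{LEQ}) on $[t,T]$ with zero control and $X^0(t)=X(t)$, and let $L^0_t$ be its remaining cost. Here $Y^0-\beta X^0$ and $Z^0$ are deterministic and bounded. For $B\in\mathcal F_t$, consider the plan that follows the optimal solution, except that on $B$ it jumps to $Y^0(t)$ at time $t$ and then follows $(X^0,Y^0,Z^0)$. By Theorem \ref{main}, this plan is no better than $u$. Since $B$ is arbitrary, Jensen's inequality gives
$$\gamma(t)\le\E_t[L^0_t]+C|Y^0(t)-Y(t)|\le C\big(1+X(t)^2+|Y(t)|\big).$$
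Jensen's inequality under the conditional density $\zeta(T)/\zeta(t)$, applied to $e^{-\theta L_t}$, gives $\E_t[\zeta(T)L_t]\le\zeta(t)\gamma(t)$. Now solve the linear equation for $\mu$, in which $H_x=A_1\mu+A_2\lambda+\zeta l_x$ and $|l_x|\le C\sqrt l$. We get
$$|\mu(t)|\le C\,\E_t\big[\zeta(T)(1+\sqrt{L_t})\big]\le C\zeta(t)\big(1+|X(t)|+|Y(t)|\big).$$

Set $N=Y-GX$, $\hat Z=Z-G\sigma$ and $\Xi=1+|X|+|N|+|\hat Z|$. Write $dN=a\,dt+\hat Z\,dW$, and note that $N(T)=0$. By (\ref{stat}), the processes $u$, $a$, $H_x$, $H_y$, $H_z$, $\sqrt l$ and the drift of $X$ are all bounded in absolute value by $C\Xi$.

\emph{Step 2. Estimates near $T$.} Let $\mathcal K_s=\E_s\int_s^T\Xi^2dt$. For $s\le s'\le T$,
\begin{gather*}
\E_s\Big[N(s')^2+\int_{s'}^T\hat Z^2dt\Big]=\E_s\Big(\int_{s'}^Ta\,dt\Big)^2\le C(T-s)\mathcal K_s,\\
\E_s[X(s')^2]\le C\big(1+X(s)^2+(T-s)\mathcal K_s\big).
\end{gather*}
Hence $\mathcal K_s\le C(T-s)(1+X(s)^2+\mathcal K_s)$. On a deterministic neighborhood of $T$ it follows that
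\begin{equation}\label{Nest}
\mathcal K_s\le C(T-s)(1+X(s)^2),\qquad|N(s)|\le C(T-s)(1+|X(s)|).
\end{equation}
In particular, $\E_s|X(T)-X(s)|\le C\sqrt{T-s}\,(1+|X(s)|)$. We have
\begin{gather*}
\zeta(s)=\E_s[\rho(T)\varphi(X(T))],\\
\mu(s)-G\lambda(s)=\E_s\Big[\zeta(T)S_1X(T)+\int_s^T(H_x+GH_y)\,dt\Big].
\end{gather*}
Since $\varphi$ is Lipschitz and $\rho,\zeta\le1$, we obtain, at time $s$,
\begin{equation}\label{zetaest}
|\zeta-\rho\varphi(X)|+|\mu-G\lambda-S_1X\zeta|\le C\sqrt{T-s}\,(1+X^2).
\end{equation}
By continuity, (\ref{zetaest}) and the bound on $N$ hold almost surely for all $s$ near $T$ simultaneously.

\emph{Step 3. A fast excursion.} Fix $w_0\in\R$. From now on $C$ may depend on $w_0$, while $C_0$ does not. For small $\tau>0$, let $t=T-\tau$, and let $\PP^\tau$ be the equivalent measure under which $W$ has drift $w_0/\tau$ on $[t,T]$. It agrees with $\PP$ on $\mathcal F_t$. We claim that
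\begin{equation}\label{tilt}
\mathcal K:=\E^\tau\int_t^T\Xi^2ds\le C\tau,\qquad\mathcal X:=\E^\tau\sup_{[t,T]}(1+X^2)\le C.
\end{equation}
To prove this, first stop all processes when $\int_t^\cdot(\Xi^2+N^2\hat Z^2)\,ds$ reaches a large level, so that $\mathcal K$ is finite. The forward equation gives $\mathcal X\le C(1+\tau\mathcal K)$. It\^o's formula for $N^2$ and (\ref{Nest}) give
$$\E^\tau\!\int_t^T\hat Z^2ds\le C\tau^2\mathcal X+2\E^\tau\!\int_t^T|N|\Big(|a|+\frac{|w_0|}\tau|\hat Z|\Big)ds\le C\tau\mathcal X+C\sqrt{\tau\mathcal X\mathcal K}.$$
Thus $\mathcal K\le C\tau\mathcal X\le C\tau+C\tau^2\mathcal K$. This proves (\ref{tilt}) for small $\tau$, and monotone convergence removes the stopping.

Write $\|\psi\|_j^j=\tau^{-1}\E^\tau\int_t^T|\psi|^jds$ for $j=1,2$. Put
$$w(s)=W(s)-W(t),\qquad\xi(s)=X(t)+\sigma(T)w(s).$$
By (\ref{Nest}) and (\ref{tilt}), $\|\Xi\|_2\le C$ and $\E^\tau\sup_{[t,T]}(|X-\xi|^2+N^2)\to0$ as $\tau\to0$. Also $\E^\tau[\rho(t)-\rho(T)]\le C\tau$. With (\ref{zetaest}), this shows that the bounded process $\zeta-\rho(t)\varphi(\xi)$ tends to zero in $\|\cdot\|_1$, hence in $\|\cdot\|_2$.

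Eliminating $u$ by (\ref{stat}) gives
$$H_z=\hat C_1\mu+\hat C_2\lambda+\zeta\big(\hat R_{13}X+\hat R_{23}Y+\hat R_{33}Z\big).$$
The preceding estimates, (\ref{zetaest}) and the continuity of the coefficients now yield
\begin{equation}\label{Hz}
H_z=c_2\lambda+\rho(t)\varphi(\xi)\big(c_0+c_1\xi+\hat R_{33}(T)\hat Z\big)+\varepsilon,\qquad|\varepsilon|\le C\Xi,\quad\|\varepsilon\|_1\to0.
\end{equation}

\emph{Step 4. Integration along the excursion.} For $x,w\in\R$, define
$$\Phi_x(w)=e^{-c_2w}\varphi(x+\sigma(T)w),\qquad Q_x(w)=\int_0^w\Phi_x(w')\big(c_0+c_1(x+\sigma(T)w')\big)dw'.$$
Let $T'$ be the smaller of $T$ and the first time that $|w(s)|=|w_0|+1$. For $|w|\le|w_0|+1$, the functions $\Phi_x,Q_x$ and their first two derivatives in $w$ are bounded uniformly in $x$. On $[t,T']$, consider
$$M(s)=e^{-c_2w(s)}\lambda(s)-\rho(t)\big[Q_{X(t)}(w(s))+\hat R_{33}(T)\Phi_{X(t)}(w(s))N(s)\big].$$
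By It\^o's formula and (\ref{Hz}), $dM=\alpha_1ds+\alpha_2dW$ with $|\alpha_1|+|\alpha_2|\le C\Xi$ and
$$\alpha_2=e^{-c_2w}\varepsilon-\rho(t)\hat R_{33}(T)\Phi_{X(t)}'(w)N.$$
In particular $\|\alpha_21_{[t,T']}\|_1\to0$. Choose a continuous compactly supported $\chi\ge0$ with $\E[\chi(X(T))]>0$. Then
\begin{equation}\label{Mlim}
\E^\tau\big[\chi(X(t))(M(T')-M(t))\big]=\E^\tau\Big[\chi(X(t))\int_t^{T'}\Big(\alpha_1+\frac{w_0}\tau\alpha_2\Big)ds\Big]\to0.
\end{equation}
As $\tau\to0$, we have $\PP^\tau(T'=T)\to1$, and $w(T')\to w_0$ in $\PP^\tau$-probability. The $\mathcal F_t$-measurable variables $X(t),\rho(t),\lambda(t)$ have their $\PP$-law, and under $\PP$ they converge to their values at $T$. Using $|\lambda(T)|\le C_0\varphi(X(T))$ for the first term of $M(T')$, we conclude from (\ref{Mlim}) that
$$\Big|\E\big[\chi(X(T))\big(\lambda(T)+\rho(T)Q_{X(T)}(w_0)\big)\big]\Big|\le C_0\,\E\big[\chi(X(T))\Phi_{X(T)}(w_0)\big].$$
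The right-hand side tends to zero as $w_0\to\pm\infty$. Subtracting the two limits gives
$$\E\big[\chi(X(T))\rho(T)\big(Q_{X(T)}(+\infty)-Q_{X(T)}(-\infty)\big)\big]=0.$$
Under the Gaussian weight $\Phi_x(w)\,dw$, the mean of $x+\sigma(T)w$ is $c_2/(\theta S_1\sigma(T))$. Therefore
$$Q_x(+\infty)-Q_x(-\infty)=\Big(c_0+\frac{c_1c_2}{\theta S_1\sigma(T)}\Big)\int_\R\Phi_x(w)\,dw.$$
The integral and $\rho(T)$ are positive, so (\ref{resonance}) follows.
\end{proof}

\subsection{Three examples}

Each of the following examples satisfies Assumption \ref{A5}.

\begin{myex}[The price is sharp]\label{huber}
Let $T=1$, $X\equiv x_0$, $-dY=u\,dt-Z\,dW$, $Y(1)=x_0$, and
$$L=\frac12Y(0)^2+\frac12\int_0^1(u^2+RZ^2)\,dt,$$
with a constant $R>0$. Put $\bar k=\sqrt{R/|\theta|}$. For $|a|\le\bar k$, (\ref{sq}) is an equality with $c_*=ax_0-a^2$, $\kappa=-aZ$ and
$$\Gamma=\frac12(Y(0)-a)^2+\frac12\int_0^1\big((u+a)^2+(R+\theta a^2)Z^2\big)dt.$$
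Let $a$ be the projection of $x_0/2$ onto $[-\bar k,\bar k]$. The plan with $y=a$, $u=-a$, $Z=0$ and one jump $x_0-2a$ has total cost $a^2+\bar k|x_0-2a|=c_*$. Hence
$$V_\theta=\begin{cases}x_0^2/4,&|x_0|\le2\bar k,\\ \bar k|x_0|-\bar k^2,&|x_0|>2\bar k.\end{cases}$$
For $|x_0|>2\bar k$, a lower price would make this plan cheaper than $V_\theta$. So the constant in (\ref{mainformula}) cannot be reduced.

Since $\Gamma=0$ forces $x_0=2a$, an optimal control exists if and only if $|x_0|\le2\bar k$. The control $u\equiv-x_0/2$ has adjoint process $k\equiv x_0/2$, and it minimizes the normalized Hamiltonian $ku+u^2/2$ for every $\theta$. It is optimal exactly when (\ref{kbound}) holds.
\end{myex}

\begin{myex}[The value can jump at $\theta=0$]
Let $X=W$, $-dY=u\,dt-Z\,dW$, $Y(T)=X(T)$ and $L=\frac12\int_0^T(Y^2+u^2)\,dt$. By Theorem \ref{exact}, $V_\theta=0$ for all $\theta<0$. On the other hand, $W(t)=Y(t)-\E_t\int_t^Tu\,ds$, so $\E\int_0^TW^2dt\le C\,\E[L]$ and $V_0>0$. The mean-variance expansion of (\ref{CE}) for small $|\theta|$ therefore need not pass to optimal values.
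\end{myex}

\begin{myex}[The exceptional index occurs]\label{exceptional}
Let
$$dX=-dt+dW,\quad X(0)=-1,\qquad-dY=(Z+u-1)\,dt-Z\,dW,\quad Y(T)=X(T),$$
with $l=\frac12(x+z)^2+\frac12u^2$ and $S_1=S_2=1$. Here $c_0=c_1=c_2=1$, so (\ref{resonance}) reads $\theta=-1$. For this index, It\^o's formula for $\frac12X^2+Y-X$ gives equality in (\ref{sq}) with
$$c_*=1+\tfrac32T,\qquad\kappa=X+Z-1,\qquad\Gamma=\frac12(Y(0)+1)^2+\frac12\int_0^T(u-1)^2dt.$$
The control $u\equiv1$ gives $Y=X$, $Z=1$ and $\Gamma=0$, so it is optimal. This problem has an optimal control for $\theta=-1$ and for no other negative $\theta$.
\end{myex}

\section{Concluding remarks}

Under Assumptions \ref{A1}--\ref{A4}, a risk-seeking controller can in effect displace the backward state at a fixed proportional price. This identifies the optimal value with that of a singular control problem and bounds the adjoint process. In the scalar LEQ model, it leads to Riccati equations that do not involve the backward equation, and to nonexistence of optimal controls under the conditions of Theorem \ref{nonexist}.

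The argument does not cover bounded control domains, or risk-averse control with unbounded costs. We have not shown that the singular control problem attains its infimum. When $r>0$, Theorem \ref{switch} gives only the leading term of the value in closed form. Theorem \ref{nonexist} leaves existence undecided when (\ref{resonance}) holds.

\begin{thebibliography}{99}
\small
\bibitem{BCS} M. Broadie, J. Cvitani\'c, H. M. Soner, Optimal replication of contingent claims under portfolio constraints. {\it Rev. Financ. Stud.}, 11, 59--79, 1998.
\bibitem{DTT} B. Djehiche, H. Tembine, R. Tempone, A stochastic maximum principle for risk-sensitive mean-field type control. {\it IEEE Trans. Automat. Control}, 60, 2640--2649, 2015.
\bibitem{DS} H. Dong, J. Shi, Relationship between MP and DPP for risk-sensitive stochastic optimal control problems: viscosity solution framework. arXiv:2602.05361.
\bibitem{Dud} R. M. Dudley, Wiener functionals as It\^o integrals. {\it Ann. Probab.}, 5, 140--141, 1977.
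\bibitem{Dun} T. E. Duncan, Linear-exponential-quadratic Gaussian control. {\it IEEE Trans. Automat. Control}, 58, 2910--2911, 2013.
\bibitem{HP} J. M. Harrison, S. R. Pliska, Martingales and stochastic integrals in the theory of continuous trading. {\it Stochastic Process. Appl.}, 11, 215--260, 1981.
\bibitem{HJX18} M. Hu, S. Ji, X. Xue, A global stochastic maximum principle for fully coupled forward-backward stochastic systems. {\it SIAM J. Control Optim.}, 56, 4309--4335, 2018. arXiv:1803.02109.
\bibitem{HJX19} M. Hu, S. Ji, X. Xue, Linear quadratic problems for fully coupled forward-backward stochastic control systems. arXiv:1902.09758.
\bibitem{HLW} Y. Hu, F. Li, J. Wen, A global stochastic maximum principle for forward-backward stochastic control systems with quadratic convex generator and unbounded terminal condition. arXiv:2609.21451.
\bibitem{IZ} M. \.I\c{s}eri, J. Zhang, Set-valued Hamilton-Jacobi-Bellman equations. arXiv:2311.05727.
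\bibitem{Jac} D. H. Jacobson, Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. {\it IEEE Trans. Automat. Control}, 18, 124--131, 1973.
\bibitem{JZ} H. Jin, X. Y. Zhou, Behavioral portfolio selection in continuous time. {\it Math. Finance}, 18, 385--426, 2008.
\bibitem{KS} I. Karatzas, S. E. Shreve, {\it Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, 1991.
\bibitem{KMZ} C. Karnam, J. Ma, J. Zhang, Dynamic approaches for some time inconsistent problems. arXiv:1604.03913.
\bibitem{KC} R. Khallout, A. Chala, A risk-sensitive stochastic maximum principle for fully coupled forward-backward stochastic differential equations with applications. {\it Asian J. Control}, 22, 1360--1371, 2020.
\bibitem{LZ01} A. E. B. Lim, X. Y. Zhou, Linear-quadratic control of backward stochastic differential equations. {\it SIAM J. Control Optim.}, 40, 450--474, 2001.
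\bibitem{LZ05} A. E. B. Lim, X. Y. Zhou, A new risk-sensitive maximum principle. {\it IEEE Trans. Automat. Control}, 50, 958--966, 2005.
\bibitem{LS} J. Lin, J. Shi, A risk-sensitive global maximum principle for controlled fully coupled FBSDEs with applications. arXiv:2304.04136.
\bibitem{Mir} J. A. Mirrlees, The theory of moral hazard and unobservable behaviour: Part I. {\it Rev. Econom. Stud.}, 66, 3--21, 1999.
\bibitem{Moon} J. Moon, The risk-sensitive maximum principle for controlled forward-backward stochastic differential equations. {\it Automatica}, 120, 109069, 2020.
\bibitem{WYZ} H. Wang, J. Yong, C. Zhou, Optimal controls for forward-backward stochastic differential equations: time-inconsistency and time-consistent solutions. arXiv:2209.08994.
\bibitem{Whi} P. Whittle, Risk-sensitive linear/quadratic/Gaussian control. {\it Adv. Appl. Probab.}, 13, 764--777, 1981.
\bibitem{Wu} Z. Wu, Maximum principle for optimal control problem of fully coupled forward-backward stochastic systems. {\it Systems Sci. Math. Sci.}, 11, 249--259, 1998.
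\bibitem{Yong} J. Yong, Optimality variational principle for controlled forward-backward stochastic differential equations with mixed initial-terminal conditions. {\it SIAM J. Control Optim.}, 48, 4119--4156, 2010.
\end{thebibliography}

\end{document}
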